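# A Sharp Accuracy Floor for Compressing Adam's Local Response in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For gradient descent, two fixed directions reproduce a short training window to normalized error $O(\eta^2)$, and the history contains them. We determine what remains of this guarantee for Adam in high dimension. We study a fixed number of full-batch steps from zero moments, with denominator offset $\varepsilon\in[0,1]$, as $\eta\to0$ and $\eta d\to\infty$. The loss is any dimension-uniformly smooth function with nonvanishing cross-coordinate curvature, plus a Gaussian linear term. Over $H$ future steps, the entire history together with any $H-1$ further directions has error at least of order $\eta^{5/2}/(\eta+\varepsilon)^2$, even if those directions are chosen with future access. For centered gradients and one more order of smoothness, eleven explicit directions attain this rate. In that class, for $H\ge12$, second-order compression is possible exactly when $\varepsilon\gtrsim\eta^{1/4}$. When $\varepsilon=O(\eta)$, the optimal error is of order $\sqrt\eta$ in every dimension from $1$ to $H-1$, and a fixed explained-energy threshold is order-optimal.

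## 1 Introduction

A compressed model of training confines future parameter displacements to a small linear space. Anonymous (2027) identified the space needed for fixed-loss gradient descent (GD). With nonzero gradient and transverse curvature, the best line has normalized error $\Theta(\eta)$, while the top two historical directions give $O(\eta^2)$. An explained-energy threshold therefore discards a direction worth one order of accuracy. That work leaves stateful optimizers open. We ask: *what accuracy order can a fixed space achieve for Adam when the model is large?*

Adam normalizes each coordinate separately. If the dimension $d$ is fixed and no gradient coordinate vanishes, none changes sign during a sufficiently short window, and Taylor expansion applies. If $\eta d$ is large and the coordinates have a density at zero, about $\eta d$ of them start within one step of a sign change. We show that these coordinates create a new direction at every step. The same term occurs in every loss of our class, including well-conditioned quadratics on which GD is exactly planar.

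The assumptions are dimension-uniform smoothness, a Gaussian linear term and nondegenerate curvature (Section 2). Under them we prove:

- **A floor for every response space.** The full history and any $H-1$ additional directions leave error of order at least $\eta^{5/2}/(\eta+\varepsilon)^2$ over $H$ steps. With $H$ additional directions the error can be zero.
- **A matching construction.** One direction attains the floor when $\varepsilon=O(\eta)$. For centered gradients and third-order regular losses, eleven directions attain it for every $\varepsilon\in[0,1]$.
- **A different role for historical energy.** When $\varepsilon=O(\eta)$, all trailing historical directions carry energy of the same order $\eta$, and discarding them loses no accuracy order.

The proof rests on an algebraic property of scalar Adam. Viewed as functions of the initial gradient, its successive updates are linearly independent whenever the curvature terms do not both vanish.

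## 2 Optimizer, Loss Class and Accuracy Target

**Optimizer.** Put $\theta_0=0$, $x_t=\nabla L(\theta_t)$ and $\theta_{t+1}=\theta_t-\eta u_t$. Bias-corrected Adam from zero moments (Kingma & Ba, 2015) uses, coordinatewise,

$$u_t=\Phi_t^\varepsilon(x_0,\dots,x_t),\qquad \Phi^\varepsilon_t=\frac{m_t}{\rho_t+\varepsilon},\qquad m_t=\sum_{j\le t}\alpha_{tj}x_j,\qquad \rho_t=\Big(\sum_{j\le t}w_{tj}x_j^2\Big)^{1/2}.\tag{1}$$

The weights $\alpha_{tj}\propto\beta_1^{t-j}$ and $w_{tj}\propto\beta_2^{t-j}$ each sum to one. We allow any $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$.

**Losses.** Write $\|z\|=(d^{-1}\sum_i z_i^2)^{1/2}$. Let

$$L(\theta)=g^\top\theta+F(\theta),\qquad g\sim\mathcal N(\bar g,I_d),\qquad \nabla F(0)=0,\qquad A=\nabla^2F(0),$$

with $F$ deterministic. Thus $L$ is a given loss plus a Gaussian linear term, as in smoothed analysis (Spielman & Teng, 2004). Any other fixed perturbation size reduces to this one by rescaling $L$ and $\varepsilon$. For some $\Lambda\ge1$ and all $\|\theta\|_\infty\le1$, we assume

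$$\|\bar g\|_\infty\le\Lambda,\qquad \|\nabla^2F(\theta)\|_{\rm op}\le\Lambda,\qquad \|\nabla^2F(\theta)-A\|_{\rm op}\le\Lambda\|\theta\|_\infty.\tag{S}$$

The loss need not be convex.

Let $a_i=A_{ii}$ and $B=A-\operatorname{diag}(a)$. The first update is $s=u_0=g/(|g|+\varepsilon)$, and the *cross-coordinate curvature* is $\kappa=\mathbb E\,d^{-1}\sum_i|(Bs)_i|$. For a fixed $\kappa_0>0$, we use either of two nondegeneracy conditions:

$$\kappa\ge\kappa_0,\tag{N}$$

$$\varepsilon=O(\eta)\quad\text{and}\quad \kappa+d^{-1}\textstyle\sum_i|a_i|\ge\kappa_0.\tag{N$'$}$$

Condition (N) holds for some $\kappa_0$ whenever $\|B\|_F^2/d$ is bounded below (Appendix A.1).

**Accuracy target.** We use the protocol of Anonymous (2027). The history is $u_0,\dots,u_{P-1}$, with span $\mathcal H$. The future displacements are $\Delta_h=\theta_{P+h}-\theta_P$ for $1\le h\le H$. For a linear space $\mathcal S$ with orthogonal projector $\Pi$, set

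$$E(\mathcal S)=\frac1H\sum_{h=1}^H\frac{\|(I-\Pi)\Delta_h\|}{\|\Delta_h\|},\qquad E_r^*=\inf_{\dim\mathcal S\le r}E(\mathcal S).$$

A lower bound on $E(\mathcal S)$ applies to every predictor whose displacements lie in $\mathcal S$.

**Limit.** Fix $P,H\ge2$ and $\beta_1,\beta_2,\Lambda,\kappa_0$, and put $N=P+H$. We consider any sequence of problems with

$$\eta\to0,\qquad \eta d\to\infty,\qquad \varepsilon\in[0,1].$$

We write $X=O_{\mathbb P}(y)$ if $\lim_{K\to\infty}\limsup\mathbb P(X>Ky)=0$. We write $X=\Omega_{\mathbb P}(y)$ if the same holds for $\mathbb P(X<y/K)$, and $\Theta_{\mathbb P}$ for both. "With high probability" means with probability tending to one.

## 3 How Accurate Can a Fixed Space Be?

The governing rate is

$$\Psi=\frac{\eta^{5/2}}{(\eta+\varepsilon)^2}.$$

**Allow every space.** The first result bounds the smallest singular value of all $N$ updates.

**Theorem 1 (Accuracy floor).** *Assume (S), and either (N) or (N′). Then*

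$$\sigma_*:=\min_{|\lambda|_2=1}\Big\|\sum_{t<N}\lambda_tu_t\Big\|=\Omega_{\mathbb P}(\Psi),\qquad \inf_{\dim\mathcal V<H}E(\mathcal H+\mathcal V)=\Omega_{\mathbb P}(\Psi).$$

*In particular, $E^*_{H-1}=\Omega_{\mathbb P}(\Psi)$.*

A fraction of order $\eta$ of the coordinates has $|g_i|\le\eta$, which accounts for a factor $\sqrt\eta$. When $\varepsilon=O(\eta)$, their updates vary by order one. When $\varepsilon\gg\eta$, their updates are $m_t/\varepsilon-m_t\rho_t/\varepsilon^2+\cdots$, and the second term supplies independent directions of amplitude $\eta^2/\varepsilon^2$. Appendices A.2–A.5 show that interaction between coordinates cannot cancel these terms.

For example, let $F$ be quadratic with $2\times2$ diagonal blocks $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Its Hessian has two eigenvalues, so the whole GD trajectory lies in a plane. Adam obeys the floor for every $\varepsilon\in[0,1]$. For $\varepsilon=O(\eta)$ it does so even on $F(\theta)=\frac12\sum_i\theta_i^2$, where GD moves along a line.

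**Attain the floor.** Call $F$ *third-order regular* if a symmetric bilinear map $T$ satisfies, for $\|z\|_\infty\le1$ and all $y$,

$$\|\nabla F(z)-Az-T(z,z)\|\le\Lambda\|z\|_\infty^3,\quad \|T(y,z)\|\le\Lambda\|y\|_\infty\|z\|,\quad \|T(z,z)\|_\infty\le\Lambda\|z\|_\infty^2.\tag{T}$$

Quadratics satisfy (T) with $T=0$. With coordinatewise products, put $D=|g|+\varepsilon$, $f_1=1/D$, $f_2=|s|/D$ and $q=As$. Define

$$\mathcal S_{11}=\operatorname{span}\Big\{s,\ \ f_kq,\ \ f_kA(f_lq),\ \ f_kT(s,s),\ \ \frac{\operatorname{sgn}(g)\,q^2}{D^2},\ \ \frac{s\,q^2}{D^2}\ :\ k,l\in\{1,2\}\Big\}.$$

This space has dimension at most eleven. It uses only derivatives at $\theta_0$ and does not depend on $\eta$, $P$ or $H$.

**Theorem 2 (Matching spaces).** *Under (S), $E(\operatorname{span}s)=O_{\mathbb P}(\eta/\sqrt{\eta+\varepsilon})$. If also $\bar g=0$ and (T) holds, then $E(\mathcal S_{11})=O_{\mathbb P}(\Psi)$.*

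The space contains the expansion of every update through second order. The third-order coefficient is not square-integrable near $g_i=0$, which produces the half-integer exponent (Appendix A.7). The two theorems give the following.

**Corollary 3 (Sharp rate and second-order threshold).** *Assume (S), (N), (T) and $\bar g=0$. For $11\le r<H$,*

$$E_r^*=\Theta_{\mathbb P}\!\left(\frac{\eta^{5/2}}{(\eta+\varepsilon)^2}\right).$$

*Hence $E_r^*=O_{\mathbb P}(\eta^2)$ if and only if $\eta^{1/4}=O(\varepsilon)$.*

**What historical energy selects.** Let $\sigma_1\ge\dots\ge\sigma_P$ be the singular values of the history.

**Corollary 4 (Energy selection is order-optimal).** *Assume (S) and (N′). Then*

$$\frac{\sigma_j^2}{\sum_l\sigma_l^2}=\Theta_{\mathbb P}(\eta)\quad(2\le j\le P),\qquad E_r^*=\Theta_{\mathbb P}(\sqrt\eta)\quad(1\le r<H).$$

*Every fixed energy threshold below 100% selects one direction with high probability. That direction and the full history $\mathcal H$ both have error $\Theta_{\mathbb P}(\sqrt\eta)$.*

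For GD, the second historical direction has energy fraction $\Theta(\eta^2)$ and the remaining ones have $O(\eta^4)$. That gap underlies the sufficiency of the historical plane, and it is absent here.

**How the constant depends on dimension.** The constant in Theorem 1 may be very small, since only one direction is omitted. On long windows, however, added directions help at most polynomially.

**Theorem 5 (Polynomial dependence on dimension).** *Assume (S), (N′) with $\varepsilon\le K\eta$, $\beta_1^2<\beta_2$, and $a_i\ge0$ for all $i$. There is $c>0$, depending only on $\Lambda,\kappa_0,\beta_1,\beta_2$, such that for all $r,P,K$ and every sufficiently large fixed $H$, with high probability,*

$$E_r^*\ge c\,\sqrt{\eta H}\;r^{-3/2}.$$

Convex losses satisfy $a_i\ge0$. On a long window, each affected coordinate has a kink in its displacement, and these kinks are spread over all times (Appendix A.8).

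## 4 What Does the Floor Mean for Compression?

**The accuracy target depends on the optimizer.** For GD, one weak direction improves the order from one to two. In our setting, for Adam with $\varepsilon=O(\eta)$, no selection rule improves on order one half with fewer than $H$ directions. Hessian actions, scale-dependent thresholds and future information can change only the constant. Even at $\varepsilon=1$, the order under (N) cannot exceed $5/2$.

**Scope.** The results concern fixed windows from zero moments, one loss, exact arithmetic and no weight decay. The Gaussian term supplies gradient coordinates near zero. We make no claim for losses whose gradient coordinates all stay far from zero. The upper bounds concern representation error, not a particular projected recurrence. Rotating spaces and nonlinear representations are not covered, and we report no experiments.

## 5 Related Work

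**Local response spaces.** The closest work is Anonymous (2027), from which we take the question, the metric and the comparison with future-informed spaces. Local SVD recovers the Frenet frame of a smooth curve (Álvarez-Vizoso et al., 2019). Krylov containment describes quadratic GD (Piontkovskaia & Nikolenko, 2026) and GD with a fixed preconditioner (Xu, 2026). Theorem 1 shows that Adam's changing preconditioner imposes a limit that longer Krylov spaces do not remove. Random-walk spectra (Antognini & Sohl-Dickstein, 2018) and disagreement between minibatches (Thomas, 2026) concern stochastic effects. Our trajectories are deterministic once the loss is drawn.

**Small-step descriptions of Adam.** Adam is closely related to sign descent (Balles & Hennig, 2018; Ma et al., 2022). Cattaneo et al. (2024) derive its first correction in $\eta$, and the linear term in Appendix A.7 is the analogous expansion. For the update (1), their analysis assumes that no gradient coordinate approaches zero. Our floor comes from the coordinates that this assumption excludes.

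**Borrowed ideas.** Moving discontinuities are known to cause slow decay of linear approximation error in transport problems (Ohlberger & Rave, 2016). Threshold crossings also give square-root roughness to the input gradients of wide ReLU networks (Balduzzi et al., 2017). Our decoupling is a form of the leave-one-out method (El Karoui et al., 2013), and our singular-value bound uses the small-ball method (Koltchinskii & Mendelson, 2015). To our knowledge, the independence of Adam's scalar updates and the rate $\Psi$ are new.

## 6 Conclusion

For smooth, nondegenerate losses with a Gaussian linear term, compressing a fixed Adam window in high dimension costs error of order at least $\eta^{5/2}/(\eta+\varepsilon)^2$. The rate is attained when $\varepsilon=O(\eta)$, and for all $\varepsilon\in[0,1]$ under centered gradients and third-order regularity. The second-order guarantee for GD therefore cannot extend to this setting unless $\varepsilon\gtrsim\eta^{1/4}$. Windows that begin after a positive amount of training time remain open.

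## References

Anonymous. When Historical Energy Is Insufficient for Local Training Response. Submission to ICLR, 2027.

J. Álvarez-Vizoso, R. Arn, M. Kirby, C. Peterson, B. Draper. Geometry of Curves in $\mathbb R^n$ from the Local Singular Value Decomposition. *Linear Algebra Appl.*, 2019.

J. Antognini, J. Sohl-Dickstein. PCA of High Dimensional Random Walks with Comparison to Neural Network Training. *NeurIPS*, 2018.

D. Balduzzi et al. The Shattered Gradients Problem. *ICML*, 2017.

L. Balles, P. Hennig. Dissecting Adam: The Sign, Magnitude and Variance of Stochastic Gradients. *ICML*, 2018.

S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

M. Cattaneo, J. Klusowski, B. Shigida. On the Implicit Bias of Adam. *ICML*, 2024.

N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On Robust Regression with High-Dimensional Predictors. *PNAS*, 2013.

D. Kingma, J. Ba. Adam: A Method for Stochastic Optimization. *ICLR*, 2015.

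V. Koltchinskii, S. Mendelson. Bounding the Smallest Singular Value of a Random Matrix Without Concentration. *IMRN*, 2015.

C. Ma, L. Wu, W. E. A Qualitative Study of the Dynamic Behavior for Adaptive Gradient Algorithms. *Mathematical and Scientific Machine Learning*, 2022.

M. Ohlberger, S. Rave. Reduced Basis Methods: Success, Limitations and Future Challenges. *ALGORITMY*, 2016.

I. Piontkovskaia, S. Nikolenko. Recoverable but Not Stationary: Local Linear Structures in Weights and Activations. arXiv:2606.10929, 2026.

D. Spielman, S.-H. Teng. Smoothed Analysis of Algorithms. *J. ACM*, 2004.

N. Thomas. No Subspace to Track: Non-Identifiability and Optimizer State in Low-Rank Training. arXiv:2607.05872, 2026.

V. Vapnik, A. Chervonenkis. On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities. *Theory Probab. Appl.*, 1971.

Y. Xu. Spectral Edge Dynamics: An Analytical-Empirical Study of Phase Transitions in Neural Network Training. arXiv:2603.28964, 2026.

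## A Proofs

Constants $c,C>0$ may depend on the fixed parameters, and on a bound for $\varepsilon/\eta$ when one is assumed. For a scalar path $x=(x_0,\dots,x_t)$, write $|x|=\max_j|x_j|$. Put

$$\nu_t=\sum_j\alpha_{tj}\,j,\qquad \mu_t=\sum_jw_{tj}\,j,\qquad \varsigma_t^2=\sum_jw_{tj}(j-\mu_t)^2.$$

### A.1 Uniform estimates

Since every $w_{tj}$ is positive, $\rho_t$ is a norm. Hence

$$|\Phi^\varepsilon_t|\le C,\qquad |\Phi^\varepsilon_t(x)-\Phi^\varepsilon_t(y)|\le\frac{C|x-y|}{|x|+|y|+\varepsilon}.\tag{2}$$

For the second bound, assume $\rho_t(x)\ge\rho_t(y)$ and write the difference as

$$\frac{m_t(x-y)+\Phi^\varepsilon_t(y)\,(\rho_t(y)-\rho_t(x))}{\rho_t(x)+\varepsilon}.$$

The first bound gives $\|\theta_t\|_\infty\le C\eta$, so (S) yields

$$x_t=g-\eta A\sum_{j<t}u_j+R_t,\qquad\|R_t\|\le C\eta^2.\tag{3}$$

**Lemma 6.** *Under (S), $\mathbb E\|u_t-s\|^2\le C\eta^2/(\eta+\varepsilon)$ for $t<N$.*

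*Proof.* Let $\bar x_j=g-\eta jAs$ and $k_i=\Lambda+|(Bs)_i|$. Then $k_i\ge|(As)_i|$ and $\|k\|\le3\Lambda$. Also $k_i$ is independent of $g_i$, because $B_{ii}=0$. By (2),

$$|\Phi_t^\varepsilon(\bar x)_i-s_i|\le\frac{C\eta k_i}{|g_i|+\varepsilon+\eta k_i}.$$

Integrating the square against the bounded density of $g_i$ gives at most $C\eta^2k_i^2/(\eta+\varepsilon)$.

Next, $|u_{t,i}-\Phi_t^\varepsilon(\bar x)_i|\le C\max_{j\le t}|x_{j,i}-\bar x_{j,i}|/\eta$ unless $|g_i|+\varepsilon<\eta$. That exception requires $\varepsilon<\eta$ and has probability at most $C\eta$. By (3), $\|x_j-\bar x_j\|\le C\eta(\eta+\sum_{l<j}\|u_l-s\|)$. Induction on $t$ finishes the proof. ∎

With high probability $\|s\|\ge c$, and therefore

$$c\eta\le\|\Delta_h\|\le C\eta\qquad(1\le h\le H).\tag{4}$$

Lemma 6 and (4) prove the first claim of Theorem 2.

We also verify the sufficient condition for (N). The $s_j$ are independent and bounded, with variances at least $c$. Thus $Z=(Bs)_i-\mathbb E(Bs)_i$ has $\mathbb EZ^2\ge c|B_i|_2^2$ and $\mathbb EZ^4\le C|B_i|_2^4$, where $B_i$ is row $i$. Hölder's inequality gives $2\mathbb E|(Bs)_i|\ge\mathbb E|Z|\ge c|B_i|_2$. Since $|B_i|_2\le\Lambda$, we obtain $\kappa\ge c\|B\|_F^2/d$.

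### A.2 Linear independence of scalar updates

For $a,b\in\mathbb R$, $e\ge0$ and $x\ne0$, define

$$X_0=x,\qquad U_t=\Phi_t^e(X_0,\dots,X_t),\qquad X_{t+1}=X_t-b-aU_t.\tag{5}$$

Replacing $(x,b)$ by $(-x,-b)$ changes the sign of every $X_t$ and $U_t$. Also define

$$Q_t(x)=(x-b\mu_t)^2+b^2\varsigma_t^2,\qquad W_t(x;b)=(x-b\nu_t)\sqrt{Q_t(x)}.$$

Thus $W_t$ is the product $m_t\rho_t$ on the path $(x-jb)_{j\le t}$.

**Lemma 7.** *The following families are linearly independent in $L^2[-1,1]$:*

1. *$U_0,\dots,U_{N-1}$, whenever $(a,b)\ne(0,0)$;*
2. *$1,x,W_0,\dots,W_{N-1}$, whenever $b\ne0$.*

*Proof.* All the functions are real-analytic on each open half-line. A linear relation on $[-1,1]$ therefore holds for all $x\ne0$.

*Part 2.* For $t\ge1$, $Q_t$ has simple zeros $b(\mu_t\pm i\varsigma_t)$. These differ for different $t$, since $\mu_t$ strictly increases. Continue a relation analytically from $x>0$ around one zero of $Q_t$ and no other zero. Only $\sqrt{Q_t}$ changes sign, so the coefficient of $W_t$ vanishes. The remaining functions $1,x,W_0=x|x|$ are independent.

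*Part 1, $a=0$.* Here $U_t=(x-b\nu_t)/(\sqrt{Q_t}+e)$. The same continuation changes $U_t$ and no other term. This removes all $t\ge1$, and $U_0\ne0$.

*Part 1, $a\ne0$.* Suppose $\sum_t\lambda_tU_t=0$, and fix one half-line. On it, the functions $\rho_t(X_0,\dots,X_t)$ generate a finite extension of $\mathbb C(x)$. So all $X_t$ and $U_t$ are meromorphic functions on one compact connected Riemann surface. We claim that *no two of the $U_t$ have a pole at the same point*.

Fix a point at which some $X_k$ has a pole, with $k$ least. We show by induction that $U_t$ is finite there for all $t\ge k$. If $U_k,\dots,U_{t-1}$ are finite, then $X_j/X_k$ has value $1$ for $k\le j\le t$ and value $0$ for $j<k$. Hence $m_t/X_k$ is finite, $e/X_k$ vanishes, and

$$(\rho_t/X_k)^2=\sum_{j=k}^tw_{tj}>0$$

at that point. So $U_t=(m_t/X_k)/(\rho_t/X_k+e/X_k)$ is finite.

Now let $U_j$ be the first update with a pole at a given point. By the preceding paragraph $X_0$ is finite there, and then so are $X_1,\dots,X_j$. Since $a\ne0$, $X_{j+1}$ has a pole. All later updates are therefore finite, which proves the claim.

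A nonconstant meromorphic function on a compact surface has a pole. Hence $\lambda_t=0$ unless $U_t$ is constant on both half-lines. Because $U_t\to\pm1$ as $x\to\pm\infty$, that exception means $U_t=\operatorname{sgn}x$.

If $e>0$, the exception is impossible because $U_t$ is continuous at zero. Suppose $e=0$ and $t\ge1$. One of $a\pm b$ is nonzero, so by symmetry we may assume $a+b\ne0$. As $x\to+\infty$,

$$m_t=x-(a+b)\nu_t+o(1),\qquad\rho_t=x-(a+b)\mu_t+o(1).$$

Thus $U_t=1$ on $x>0$ forces $\nu_t=\mu_t$. The mean of $j$ under weights proportional to $\beta^{t-j}$ strictly decreases in $\beta$, so $\beta_1=\beta_2$. Then $m_t=\rho_t$ is the equality case of Cauchy–Schwarz and forces $X_1=X_0$. This contradicts $X_1=X_0-(a+b)$.

In all cases $\lambda_t=0$ for $t\ge1$, and hence $\lambda_0=0$. ∎

We need a quantitative form. Let the parameters range over a compact set on which Lemma 7 applies, and let $(\varphi_j)$ be either family. The functions are uniformly bounded on $[-1,1]$. Their Gram matrix is continuous in the parameters by dominated convergence, so it is uniformly positive definite. Thus $\int(\sum_j\lambda_j\varphi_j)^2\ge c|\lambda|_2^2$ and $|\sum_j\lambda_j\varphi_j|\le C|\lambda|_2$. It follows that, for some $\tau>0$,

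$$\operatorname{Leb}\Big\{x\in[-1,1]:\Big|\sum_j\lambda_j\varphi_j(x)\Big|\ge\tau\Big\}\ge\tau\qquad\text{whenever }|\lambda|_2\ge1.\tag{6}$$

### A.3 Resampling the small coordinates

Choose $\chi\in\{\eta,\sqrt\eta\}$. Let $\gamma\sim\mathcal N(\bar g,I_d)$. Independently, let $g'$ have independent coordinates, with $g_i'$ distributed as $\gamma_i$ conditioned on $|\gamma_i|>\chi$. Set

$$I=\{i:|\gamma_i|\le\chi\},\qquad g_i=\gamma_i\ \ (i\in I),\qquad g_i=g_i'\ \ (i\notin I).$$

Then $g$ has the required law. Put $s'=g'/(|g'|+\varepsilon)$ and $b=Bs'$. The vector $b$ is independent of $\gamma$. Moreover, $\|b\|\le2\Lambda$ and $\mathbb E\|s-s'\|^2\le C\chi$.

A convex $\ell$-Lipschitz function of independent $[-1,1]$-valued variables has variance at most $4\ell^2$ (the convex Poincaré inequality; Boucheron et al., 2013, Chapter 3). Applied to $d^{-1}\sum_i|(Bs)_i|$, this gives variance $O(1/d)$. Hence $d^{-1}\sum_i|b_i|=\kappa+o_{\mathbb P}(1)$.

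Under (N), let $J=\{i:c_0\le|b_i|\le C_0\}$. Indices outside $J$ contribute at most $c_0+4\Lambda^2/C_0$ to this average. For suitable $c_0,C_0$, we therefore have $|J|\ge cd$ with high probability. Under (N′), define $J$ using $|a_i|+|b_i|$ instead, and the same argument applies. These constants depend only on $\Lambda$ and $\kappa_0$.

Let $I_*=\{i\in J:|\gamma_i|\le\eta\}$. Since $\eta d\to\infty$, we have $|I_*|\ge c\eta d$ with high probability. Let $\mathcal G$ be generated by $g'$ and the set $\{i:|\gamma_i|\le\eta\}$. Given $\mathcal G$, the variables $\xi_i=\gamma_i/\eta$, $i\in I_*$, are independent, with densities at least $c$ on $[-1,1]$.

**Lemma 8.** *Let $\varpi>0$ be a deterministic scale, and let $Y_i:[-1,1]\to\mathbb R^N$, $i\in I_*$, be $\mathcal G$-measurable functions. Suppose that:*

1. *for a fixed $\tau>0$, $\operatorname{Leb}\{x:|\lambda^\top Y_i(x)|\ge\tau\}\ge\tau$ for all $i$ and all unit $\lambda$;*
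2. *$|(u_{t,i}/\varpi)_{t<N}-Y_i(\xi_i)|_2\le\tau/2$ for all but $o_{\mathbb P}(\eta d)$ indices in $I_*$.*

*Then $\sigma_*\ge c\varpi\sqrt\eta$ with high probability.*

*Proof.* The sets $\{y:|\lambda^\top y|\ge\tau\}$ form a VC class. For independent points, the empirical frequencies of such sets approach their expectations uniformly over the class, at a distribution-free rate (Vapnik & Chervonenkis, 1971). The symmetrization proof does not require identical distributions.

Apply this given $\mathcal G$. With high probability, every unit $\lambda$ has $|\lambda^\top Y_i(\xi_i)|\ge\tau$ for at least $c\eta d$ indices. At least half of them also satisfy condition 2. Each of these contributes at least $\varpi^2\tau^2/(4d)$ to $\|\sum_t\lambda_tu_t\|^2$. ∎

If $\sigma_*=\Omega_{\mathbb P}(\Psi)$ failed, there would be a subsequence whose $k$th term has $\mathbb P(\sigma_*<\Psi/k)$ bounded away from zero. On a further subsequence, $\varepsilon/\eta$ is bounded or tends to infinity. It therefore suffices to prove $\sigma_*\ge c\Psi$ with high probability in these two cases.

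### A.4 The floor when $\varepsilon/\eta$ is bounded

Take $\chi=\sqrt\eta$ and $e=\varepsilon/\eta$. Run (5) separately in each coordinate, with $x=g_i/\eta$ and parameters $(a_i,b_i,e)$. Write $\tilde u_{t,i}=U_t$ and $\tilde x_{t,i}=\eta X_t$. We show that

$$\vartheta_t:=\eta^{-1}\,\mathbb E\|u_t-\tilde u_t\|^2\to0\qquad(t<N).\tag{7}$$

By (3) and (5),

$$x_t-\tilde x_t=-\eta\sum_{j<t}\big[A(u_j-\tilde u_j)+B(\tilde u_j-s')\big]+R_t.$$

Put

$$y_i=\sum_{j<t}|(A(u_j-\tilde u_j))_i|+\eta^{-1}\sum_{j\le t}|R_{j,i}|,\qquad z_i=\sum_{j<N}|(B(\tilde u_j-s'))_i|.$$

Both paths start at $g_i$. For any $\delta\in(0,1)$, (2) therefore gives

$$|u_{t,i}-\tilde u_{t,i}|\le C\Big(\mathbf 1\{|g_i|\le\delta\eta\}+y_i/\delta+\min\{1,\eta z_i/|g_i|\}\Big).\tag{8}$$

Off $I$, (2) gives $|\tilde u_{j,i}-s_i'|\le C\sqrt\eta\,(1+|b_i|)$. On $I$, this difference is bounded. Hence $\mathbb E\|z\|^2\le C\sqrt\eta$.

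Each $\tilde u_{j,l}$ depends only on $g'$ and $\gamma_l$. Since $B_{ii}=0$, $z_i$ is independent of $\gamma_i$. Separating the cases $i\notin I$ and $i\in I$, and integrating over $\gamma_i$, we get

$$\mathbb E\min\{1,\eta z_i/|g_i|\}^2\le\eta\,\mathbb Ez_i^2+\mathbb E\min\{1,\eta z_i/|\gamma_i|\}^2\le\eta\,\mathbb Ez_i^2+C\eta\,\mathbb Ez_i.$$

The average over $i$ is $O(\eta^{5/4})$. Squaring and averaging (8) now yields

$$\vartheta_t\le C\delta+C\delta^{-2}\Big(\eta+\sum_{j<t}\vartheta_j\Big)+C\eta^{1/4}.$$

Inductively, $\limsup\vartheta_t\le C\delta$ for every $\delta$. This proves (7).

Apply Lemma 8 with $\varpi=1$ and $Y_i(x)=(U_t(x;a_i,b_i,e))_{t<N}$. Condition 1 is (6). Condition 2 follows from (7) by Markov's inequality. Thus $\sigma_*\ge c\sqrt\eta\ge c\Psi$ with high probability.

### A.5 The floor when $\varepsilon/\eta\to\infty$

Here (N) holds. Put $\omega=\eta/\varepsilon\to0$ and take $\chi=\eta$. Let $\xi=\gamma/\eta$ on $I$ and $\xi=0$ elsewhere, so $\|\xi\|=O_{\mathbb P}(\sqrt\eta)$. Write $\|z\|_I=\|z\mathbf 1_I\|$.

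Both $\xi$ and $s-s'$ are bounded and supported on $I$. For either vector $z$, the entry $(Bz)_i$ is independent of $\gamma_i$. Hence $\mathbb E\|Bz\|_I^2\le C\eta\,\mathbb E\|Bz\|^2\le C\eta^2$. Since $b$ is also independent of $\gamma$,

$$\|B\xi\|_I+\|B(s-s')\|_I=O_{\mathbb P}(\eta),\qquad\|b\|_I=O_{\mathbb P}(\sqrt\eta).\tag{9}$$

In this subsection let $X_t=x_t/\eta$, and let $X$ denote the path $(X_0,\dots,X_t)$. Coordinatewise, and exactly,

$$u_t=\Phi_t^{1/\omega}(X)=\omega\,m_t(X)-\omega^2\psi_t(X),\qquad \psi_t=\frac{m_t\rho_t}{1+\omega\rho_t}.\tag{10}$$

The map $\Phi_t^{1/\omega}$ is $C\omega$-Lipschitz, and $|\psi_t(X)-\psi_t(X')|\le C(|X|+|X'|)|X-X'|$.

**The nonlinear term.** On $I$ we have $|s_i|\le\omega$ and $(As)_i=a_is_i+b_i+(B(s-s'))_i$. Lemma 6 gives $\|u_j-s\|=O_{\mathbb P}(\sqrt{\eta\omega})$. Combining these facts with (3) and (9),

$$\|X_t-(\xi-tb)\|_I=o_{\mathbb P}(\sqrt\eta).\tag{11}$$

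On $I_*$ the $b_i$ are bounded. So, for any fixed tolerance, $\psi_t(X)_i$ is within that tolerance of $W_t(\xi_i;b_i)$ for all but $o_{\mathbb P}(\eta d)$ indices in $I_*$.

**The linear term.** This term is larger, and we must show that it cannot cancel the nonlinear one. Let the superscript $\circ$ denote the Adam run with $g$ replaced by $g-\eta\xi$. That run is $\mathcal G$-measurable. By (S),

$$X_t-X_t^\circ-\xi=-A_t\sum_{j<t}(u_j-u_j^\circ),\qquad\|A_t-A\|_{\rm op}\le C\eta,\tag{12}$$

where $A_t$ is the Hessian averaged between the two iterates. Induction with the Lipschitz bound gives $\|X_t-X_t^\circ-\xi\|\le C\omega\|\xi\|$. Then (9) and (11) give $\|X_t^\circ\|_I=O_{\mathbb P}(\sqrt\eta)$.

In (10), replace each $X_j$ by $X_j^\circ+\xi$, at cost $C\omega^2\|\xi\|$. Since $\xi$ is bounded and supported on $I$, the estimate for $\psi_t$ yields

$$\|u_t-u_t^\circ-\omega\xi\|=O_{\mathbb P}(\omega^2\sqrt\eta).$$

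Substitute this into (12), and use (9) to remove $B\xi$:

$$\|X_t-X_t^\circ-(1-t\omega a)\xi\|_I=o_{\mathbb P}(\omega\sqrt\eta).\tag{13}$$

Define the $\mathcal G$-measurable affine functions

$$\ell_{t,i}(x)=\omega^{-1}\sum_{j\le t}\alpha_{tj}\big[X^\circ_{j,i}+(1-j\omega a_i)x\big].$$

By (13), $\omega^{-1}m_t(X)$ differs from $(\ell_{t,i}(\xi_i))_i$ by $o_{\mathbb P}(\sqrt\eta)$ in $\|\cdot\|_I$.

**Conclusion.** Apply Lemma 8 with $\varpi=\omega^2$ and $Y_i(x)=(\ell_{t,i}(x)-W_t(x;b_i))_{t<N}$. The two preceding steps give condition 2. For unit $\lambda$, the function $\lambda^\top Y_i$ is a combination of $1,x,W_0,\dots,W_{N-1}$ with coefficient norm at least one. So (6) gives condition 1, however large the affine part is. Therefore $\sigma_*\ge c\omega^2\sqrt\eta\ge c\Psi$ with high probability.

### A.6 Response error and historical energy

Let $\mathcal S=\mathcal H+\mathcal V$ with $\dim\mathcal V<H$. Then $\dim\mathcal S<N$, so some unit $\lambda$ has $\sum_t\lambda_tu_t\perp\mathcal S$. Because $\mathcal S$ contains the history,

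$$\sigma_*\le\Big\|(I-\Pi)\sum_t\lambda_tu_t\Big\|\le\sum_{t=P}^{N-1}\|(I-\Pi)u_t\|\le\frac2\eta\sum_{h=1}^H\|(I-\Pi)\Delta_h\|.$$

By (4), $E(\mathcal S)\ge c\sigma_*$ for all such spaces simultaneously. This completes Theorem 1.

For Corollary 4, compute singular values using the norm $\|\cdot\|$. The history is a subset of the updates, so $\sigma_P\ge\sigma_*=\Omega_{\mathbb P}(\sqrt\eta)$. Lemma 6 gives $\sigma_2=O_{\mathbb P}(\sqrt\eta)$ and $\sigma_1=\Theta_{\mathbb P}(1)$. This proves the energy claims. The distance from $s=u_0$ to the leading historical line is at most $\sigma_2$. By Lemma 6 and (4), that line has error $O_{\mathbb P}(\sqrt\eta)$. Theorem 1 supplies all the matching lower bounds. ∎

### A.7 Sufficiency of eleven directions

Since $s\in\mathcal S_{11}$, Lemma 6 handles $\varepsilon\le\eta$. Assume $\varepsilon>\eta$.

**Scalar expansion.** Consider one coordinate and a path $g\mathbf 1+\delta$ with $\delta_0=0$. Write

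$$m=m_t(\delta),\qquad w=\sum_jw_{tj}\delta_j,\qquad V=\rho_t(\delta)^2-w^2,\qquad\zeta=\rho_t(g\mathbf 1+\delta)-|g|.$$

Then $|\zeta|\le|\delta|$ and $D+\zeta\ge c(D+|\delta|)$. Direct calculation gives $\Phi_t^\varepsilon(g\mathbf 1+\delta)=s+\mathcal L(\delta)+\mathcal R(\delta)$, where

$$\mathcal L=f_1m-f_2w,\qquad\mathcal R=-\frac{g}{D^2}\big(\zeta-\operatorname{sgn}(g)w\big)-\frac{(m-s\zeta)\zeta}{D(D+\zeta)}.$$

The gradient in $\delta$ of $\zeta-\operatorname{sgn}(g)w$ is $O(\min\{1,|\delta|/|g|\})$. Differentiating $\mathcal R$ therefore gives

$$|\mathcal R(\delta)-\mathcal R(\delta')|\le C(|\delta|+|\delta'|)\,|\delta-\delta'|/D^2.\tag{14}$$

Next, $(|g|+\zeta)^2=(|g|+\operatorname{sgn}(g)w)^2+V$ implies

$$\zeta-\operatorname{sgn}(g)w=O\Big(\frac{|\delta|^2}{|g|+|\delta|}\Big),\qquad \zeta-\operatorname{sgn}(g)w-\frac{V}{2|g|}=O\Big(\frac{|\delta|^3}{|g|(|g|+|\delta|)}\Big).$$

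For $|\delta|\le|g|/2$ these follow by Taylor expansion. Otherwise they follow by bounding each term separately. Consequently,

$$|\mathcal R-\mathcal Q|\le\frac{C|\delta|^3}{D^2(|g|+|\delta|)},\qquad\mathcal Q=\frac{sw^2-\operatorname{sgn}(g)(mw+V/2)}{D^2}.\tag{15}$$

**Expansion of the gradient path.** From here on, vector remainders are measured in $(\mathbb E\|\cdot\|^2)^{1/2}$. We have $\mathbb ED_i^{-p}\le C\varepsilon^{1-p}$ for $p=2,4$. Since $\bar g=0$, the signs of $g$ are independent and uniform given $|g|$. Khintchine's inequality thus bounds every fixed moment of $k_i=\Lambda+|(Bs)_i|$. Recall that $k_i\ge|q_i|$ and that $k_i$ is independent of $g_i$.

Put $\delta^{(1)}_t=-\eta tq$. Lemma 6 and (3) give $x_t-g=\delta_t^{(1)}+O(\eta^2\varepsilon^{-1/2})$. The map $\Phi_t^\varepsilon$ is $C/\varepsilon$-Lipschitz, and (14) gives $\mathcal R(\delta^{(1)})=O(\eta^2\varepsilon^{-3/2})$. Hence

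$$u_t=s+\eta p_t+O(\eta^2\varepsilon^{-3/2}),\qquad p_t=(\mu_tf_2-\nu_tf_1)q.$$

By (T) and Lemma 6, $T(\theta_t,\theta_t)=\eta^2t^2T(s,s)+O(\eta^3\varepsilon^{-1/2})$. Therefore

$$x_t-g=\delta_t^{(1)}+\delta_t^{(2)}+O(\eta^3\varepsilon^{-3/2}),\qquad\delta^{(2)}_t=\eta^2\Big(t^2T(s,s)-A\sum_{j<t}p_j\Big).$$

**Three remainders.** We claim that

$$u_t=s+\mathcal L(\delta^{(1)})+\mathcal L(\delta^{(2)})+\mathcal Q(\delta^{(1)})+O(\eta^{5/2}\varepsilon^{-2}).\tag{16}$$

First, dropping the remainder in $x_t-g$ costs $O(\eta^3\varepsilon^{-5/2})$. This is within the bound because $\eta<\varepsilon$.

Second, we replace $\mathcal R(\delta^{(1)}+\delta^{(2)})$ by $\mathcal R(\delta^{(1)})$. Given $|g|$, both $q_i$ and $(A(f_lq))_i$ are Rademacher sums. Their variances are at most $\Lambda^2$ and $\Lambda^2Z_i$, where $Z_i=\sum_jA_{ij}^2D_j^{-2}$. We have $\mathbb EZ_i\le C/\varepsilon$ and, by Cauchy–Schwarz, $\mathbb EZ_i^2\le C/\varepsilon^3$. Conditional fourth-moment bounds and $\|T(s,s)\|_\infty\le\Lambda$ give

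$$|\delta^{(1)}|\,|\delta^{(2)}|=O(\eta^3\varepsilon^{-1/2}),\qquad|\delta^{(2)}|^2=O(\eta^4\varepsilon^{-3/2}).$$

Both are $O(\eta^{5/2})$, so (14) bounds the cost by $O(\eta^{5/2}\varepsilon^{-2})$.

Third, we replace $\mathcal R(\delta^{(1)})$ by $\mathcal Q(\delta^{(1)})$. By (15), the expected squared cost in coordinate $i$ is at most

$$C\varepsilon^{-4}\,\mathbb E\int_{\mathbb R}\frac{(\eta k_i)^6}{(|x|+\eta k_i)^2}\,dx\le C\eta^5\varepsilon^{-4}.$$

This proves (16). Its four explicit terms lie in $\mathcal S_{11}$. Summing over the window and applying (4) completes Theorem 2. ∎

### A.8 Long windows

In this subsection $c,C$ do not depend on $r,P,H$ or $K$. Since $\beta_1^2<\beta_2$, Cauchy–Schwarz gives $|\Phi_t^e|^2\le\sum_j\alpha_{tj}^2/w_{tj}\le C$ for all $t$.

**Shape of a scalar path.** Consider (5) with $a,b\ge0$, $c_0\le a+b\le C_0$, $e\le K$ and $0<x\le CH$. The increments of $X_t$ are bounded and the weights decay geometrically. Hence $m_t=X_t+O(1)$ and $\rho_t=|X_t|+O(1)$, uniformly in $t$. In particular, $U_t-\operatorname{sgn}X_t$ is uniformly small when $|X_t|$ is large.

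Interpolate $Z(\tau)=X_{H\tau}/H$ and $S(\tau)=H^{-1}\sum_{t<H\tau}U_t$ linearly. These paths are uniformly Lipschitz. As $H\to\infty$, every subsequential limit of the paths and parameters satisfies

$$Z(\tau)=Z(0)-b\tau-aS(\tau),\qquad S'=\operatorname{sgn}Z\ \text{ where }Z\ne0.$$

So $S'=1$ until time $Z(0)/(a+b)$. Afterwards $Z\le0$, because $Z$ decreases wherever it is positive. If $a\ge b$, then $Z$ stays at zero and $S'=-b/a$. If $a<b$, then $Z$ may stay at zero for an interval, again with $S'=-b/a$. Once negative, it remains negative, with $S'=-1$.

In all cases $S'$ is bounded and piecewise constant with at most two jumps. It equals one before the hitting time and is nonpositive afterwards.

**Second differences.** Let $n=4\lfloor H/(24r)\rfloor$. For $1\le k\le n/4$ and $0\le j<2r$, put

$$\Gamma_{jk}=(\Delta_{h+2n}-2\Delta_{h+n}+\Delta_h)/\eta,\qquad h=3nj+k.$$

Use the coupling of Appendix A.4. Say that $i\in J$ has class $j$ if $\gamma_i$ has the sign of $b_i$ (positive if $b_i=0$) and

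$$\frac{|\gamma_i|}{\eta(a_i+|b_i|)}-P\in\big[3nj+\tfrac54n,\ 3nj+\tfrac32n\big].$$

For fixed $H$, with high probability every class contains at least $m=\lceil c\eta nd\rceil$ indices, all in $I$. Keep $m$ from each class.

Fix $k$ and an index of class $j$. Its hitting time lies after all earlier blocks, and between $h+n$ and $h+3n/2$ in block $j$. By the limit description, its vector of $2r$ scalar second differences is within $o(H)$ of a vector $v$ with

$$v_l=0\ \ (l<j),\qquad|v_j|\ge n/2,\qquad|v|_2\le Cn.$$

The last bound holds because $S'$ has at most two jumps. By compactness, the $o(H)$ term is uniform in $i$ and $k$ as $H\to\infty$ with $r,P,K$ fixed.

Stack these $2rm$ vectors as rows of a matrix. Choosing one row per class gives a triangular minor of absolute value at least $(n/2)^{2r}$. By Cauchy–Binet, the product of the $2r$ singular values is at least $(n\sqrt m/2)^{2r}$. The squared Frobenius norm is at most $Crmn^2$, so the product of the largest $r$ is at most $(Cn\sqrt m)^r$. By the arithmetic–geometric mean inequality, the smallest $r$ sum to at least $crn\sqrt m$.

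Fix $H$ large enough that the $o(H)$ errors remove at most half of this sum. Then let $\eta\to0$, so that (7) makes the coupling error negligible. Restoring the other coordinates cannot decrease singular values. In the norm $\|\cdot\|$, the smallest $r$ singular values of $(\Gamma_{jk})_{j<2r}$ thus sum to at least $crn^{3/2}\sqrt\eta$. This holds for every $k$, with high probability.

The sum of the column norms of a matrix dominates its nuclear norm. Hence every projector $\Pi$ of rank at most $r$ satisfies

$$\sum_{j<2r}\|(I-\Pi)\Gamma_{jk}\|\ge c\,r\,n^{3/2}\sqrt\eta.$$

Sum over the $n/4$ values of $k$. Each horizon occurs in at most one $\Gamma_{jk}$, and $\|\Delta_h\|\le C\eta H$. Therefore

$$E_r^*\ge c\,r\,n^{5/2}\sqrt\eta\,/H^2\ge c\sqrt{\eta H}\;r^{-3/2}.$$

This proves Theorem 5. ∎
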